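\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\N{\mathbb N}\def\C{\mathbb C}
\def\fv{\mathfrak v}\def\fz{\mathfrak z}
\def\e{\varepsilon}\def\La{\Lambda}
\def\cH{\mathcal H}\def\cD{\mathcal D}
\def\Hom{\operatorname{Hom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local length spectrum rigidity of sub-Riemannian\\ nil-manifolds of Heisenberg type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the lengths of closed geodesics distinguish the left-invariant sub-Riemannian structure on a compact nil-manifold from non-homogeneous structures. We consider groups of Heisenberg type, of any dimension and corank, beginning with the 3D Heisenberg group.

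First we prove that a sub-Riemannian structure which is close to the left-invariant one in a high $C^s$ norm, and has the same marked length spectrum, is isometric to a left-invariant structure. Both the distribution and the metric may vary, and no condition on volume is imposed. In corank one the resulting structure is the original one. In higher corank it is one of its Gordon--Wilson deformations. Then we give a quantitative version that uses finitely many lengths, and we remove the marking for rational lattices. Finally, every contact Carnot group not of Heisenberg type has a compact quotient for which this local rigidity fails.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The Heisenberg 3D nil-manifold is the sub-Riemannian counterpart of a flat torus. Glutsyuk and Sachkov \cite{GS} described its geodesic flow: a geodesic-line is closed or dense, and a geodesic-spiral is closed exactly when its squared curvature is a rational multiple of $\pi$. In this paper we study the converse question, whether the closed geodesics determine the structure. We show that their lengths do so among all sufficiently close smooth structures. The result extends to all nil-manifolds of Heisenberg type, up to an explicit finite-dimensional family. In higher corank a distribution can have local invariants, and the lengths recover the distribution as well as the metric.

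The paper is arranged in the following way. Section \ref{sec:ex} explains the idea on a flat torus. In Sec.~\ref{sec:groups} we recall groups of Heisenberg type and harmonic analysis on their nil-manifolds. In Sec.~\ref{sec:SR} we compute the length spectrum and state the main results, Theorems \ref{th:main}, \ref{th:stab} and \ref{th:unmarked}. In Sec.~\ref{sec:lines} we use long geodesics-lines to bound the mean value of a perturbation of the metric. In Sec.~\ref{sec:spirals} we deduce that the perturbation has small integrals over closed geodesics-spirals. The central step is Sec.~\ref{sec:xray}, where we invert this integral transform modulo changes of coordinates, with polynomial bounds. In Sec.~\ref{sec:proof} an iteration proves the main results. Section \ref{sec:flex} gives counterexamples for groups not of Heisenberg type.

As for earlier work, marked length spectrum rigidity is classical for negatively curved surfaces \cite{Cr,Ot}, and Guillarmou and Lefeuvre \cite{GL} proved local rigidity in negative curvature in all dimensions. Eberlein \cite{Eb} showed that two Riemannian 2-step nil-manifolds with the same marked length spectrum differ by an isometry and an almost inner automorphism, the deformation introduced by Gordon and Wilson \cite{GW}; see also \cite{GM}. There both metrics are assumed left-invariant, while here left-invariance is the conclusion. Flynn \cite{F1,F2} studied integrals of scalar functions over spirals in the 3D Heisenberg group and diagonalized this transform by Laguerre polynomials. Subsection \ref{sub:3D} builds on his computation. The idea of combining a one-sided variation of length with a vanishing mean comes from \cite{CDS} and is also used in \cite{GL}. We know of no earlier theorem that recognizes a compact sub-Riemannian manifold of positive corank from its length spectrum among all nearby structures.

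\section{Motivating example}\label{sec:ex}

Perturb the flat metric on $\R^m/\Z^m$ to $|h|^2+f_q(h)$, where $f_q$ is a small quadratic form, and argue to first order in $f$. The shortest flat geodesics in a class $w\in\Z^m$ fill the torus. If the minimal length in this class does not change, the least of the integrals of $f$ over these geodesics is zero. Suitable long geodesics are nearly equidistributed, so $f$ has mean zero. For each $w$ the integrals are then nonnegative with mean zero, and they all vanish. It follows that the Fourier coefficient $\hat f_\kappa(h)$ is divisible by $\ip{\kappa}{h}$. This says that $f$ comes from an infinitesimal change of coordinates.

We will make a version of this argument rigorous on nil-manifolds. Lines alone cannot suffice there, since their lengths do not feel a change of the distribution. The missing information is carried by spirals.

\section{Groups of Heisenberg type and their nil-manifolds}\label{sec:groups}

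Let $\fv$, $\fz$ be Euclidean spaces of dimensions $2n\ge2$, $k\ge1$, with a skew-symmetric bracket $\fv\times\fv\to\fz$. Define $J_\zeta$ by $\ip{J_\zeta h}{h'}=\ip{\zeta}{[h,h']}$. The group $G=\fv\times\fz$ with the product
$$(w,z)(w',z')=(w+w',\,z+z'+\tfrac12[w,w'])$$
is of {\it Heisenberg type} \cite{Ka} if $J_\zeta^2=-|\zeta|^2\operatorname{Id}$ for all $\zeta\in\fz$. We assume this everywhere except Sec.~\ref{sec:flex}. It implies
\begin{equation}\label{Htype}
[h,J_\zeta h]=|h|^2\zeta,\qquad |[h,h']|\le|h||h'|.
\end{equation}
The case $n=1$ is the 3D Heisenberg group.

Let $\Gamma\subset G$ be a lattice and $M=\Gamma\backslash G$. The projection $\Gamma_\fv$ of $\Gamma$ to $\fv$ and the intersection $\Gamma_\fz=\Gamma\cap\fz$ are lattices. We write $X_h$ ($h\in\fv$) and $Z_z$ ($z\in\fz$) for the left-invariant fields. The $C^j$ norm on $M$ is $\|\cdot\|_j$. The $L^2$ norm for the Haar probability measure is $\|\cdot\|$, and a bar over a function on $M$ denotes its mean. Positive constants $C,c$ depend only on $G$ and $\Gamma$, unless a subscript says otherwise.

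The group acts on $L^2(M)$ by $(\rho(x)\varphi)(q)=\varphi(qx)$. This space is an orthogonal sum of irreducible subspaces, which we call {\it blocks}. On a block we have $Z_z=2\pi i\ip{\mu}{z}$, with $\mu$ in the dual lattice $\Gamma_\fz^*$. The blocks with $\mu=0$ are spanned by the characters $e^{2\pi i\ip{\kappa}{w}}$, $\kappa\in\Gamma_\fv^*$.

For $\mu\ne0$ put $J=J_\mu/|\mu|$, $\omega(h,h')=\ip{Jh}{h'}$ and $\lambda=\sqrt{2\pi|\mu|}$. Choose any orthonormal vectors $e_1,\dots,e_n$ with $\omega(e_i,e_j)=0$. By the Stone--von Neumann theorem \cite{Fo}, the block is isomorphic to $L^2(\R^n)$ with
\begin{equation}\label{schr}
X_{e_j}=i\lambda x_j,\qquad X_{Je_j}=-\lambda\,\partial/\partial x_j .
\end{equation}
For $e=Jw/|w|$ we have $[\rho(w,z),X_e]=i\lambda^2|w|\rho(w,z)$. Using this $m$ times gives, for smooth $\varphi,\psi$ with the same $\mu\ne0$,
\begin{equation}\label{decay}
|\ip{\rho(w,z)\varphi}{\psi}|\le C_m(1+|w|)^{-m}\|\varphi\|_{H^m}\|\psi\|_{H^m}.
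\end{equation}

Let $E_\La$, $\La\ge2$, be the span of the eigenfunctions with eigenvalues at most $\La^2$ of the Laplacian of the left-invariant Riemannian metric of $\fv\oplus\fz$. Then $\dim E_\La\le C\La^C$. In the model \eqref{schr} this Laplacian is $\lambda^2(|x|^2-\Delta_x)+\lambda^4$. So $E_\La$ meets the block in the polynomials of degree at most some $l\le C\La^2$, multiplied by $e^{-|x|^2/2}$. In particular $X_hE_\La\subset E_{C\La}$. Since $[X_h,X_{Jh}]=i\lambda^2$ for $|h|=1$, we also have
\begin{equation}\label{uncert}
\|\varphi\|\le C\La\|X_h\varphi\|
\end{equation}
for unit $h$ and for $\varphi\in E_\La$ in a block with $\mu\ne0$.

\section{Sub-Riemannian structures and their length spectra}\label{sec:SR}

\subsection{Structures near the left-invariant one}

The left-invariant structure $g_0$ on $M$ has horizontal vectors $X_h$ of length $|h|$. Every smooth sub-Riemannian structure near $g_0$ is given by a unique pair $g=(f,a)$, where $f_q$ is a quadratic form on $\fv$ and $a_q\in\Hom(\fv,\fz)$. Its horizontal vectors at $q$ and their squared lengths are
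$$X_h+Z_{a_q(h)},\qquad |h|^2+f_q(h),\qquad h\in\fv .$$
Thus $g_0=(0,0)$, and norms of $g$ mean norms of the pair.

For $\gamma\in\Gamma\setminus\{1\}$ let $\ell_g(\gamma)$ be the least length of a closed horizontal curve in the free homotopy class of $\gamma$. It is attained on a {\it closed geodesic}, that is, a periodic locally minimizing curve. The function $\ell_g$ is the {\it marked length spectrum}. We write $\ell_0=\ell_{g_0}$.

The unit speed geodesics of $g_0$ are the curves whose velocity in $\fv$ is $e^{tJ_\xi}h$, where $|h|=1$ and $\xi\in\fz$, see \cite{ABB}. Following \cite{GS}, we call them geodesics-lines if $\xi=0$ and geodesics-spirals otherwise. For $z\in\fz\setminus\{0\}$ and a unit vector $h$ put
\begin{equation}\label{spiral}
\begin{gathered}
\zeta=z/|z|,\qquad R=\sqrt{|z|/\pi},\qquad h(t)=e^{tJ_\zeta/R}h,\\
c(t)=\Big(R\sin\tfrac tR\;h+R\big(1-\cos\tfrac tR\big)J_\zeta h,\ \ \tfrac{R^2}2\big(\tfrac tR-\sin\tfrac tR\big)\zeta\Big).
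\end{gathered}
\end{equation}
The spiral $c$ has velocity $h(t)$, and $c(t+2\pi R)=c(t)(0,z)$. If $z\in\Gamma_\fz$, then $qc(t)$ is closed for every $q\in M$.

\begin{proposition}\label{prop:flat}
Let $\gamma=(w,z)\in\Gamma\setminus\{1\}$. Then $\ell_0(\gamma)=|w|$ if $w\ne0$, and $\ell_0(\gamma)=2\sqrt{\pi|z|}$ if $w=0$. Every closed geodesic of $g_0$ has one of these lengths.
\end{proposition}
\begin{proof}
If $w\ne0$, then $\gamma$ is conjugate in $G$ to $(w,0)$ by \eqref{Htype}, so a line attains the obvious lower bound $|w|$. A loop in $\fv$ of length $L$ has area vector $z=\frac12\oint[w,dw]$ with
\begin{equation}\label{isop}
4\pi|z|\le L^2,
\end{equation}
by \eqref{Htype} and Wirtinger's inequality. The spiral \eqref{spiral} gives equality. Finally, a closed spiral makes an integer number $m$ of turns. If it lies in the class $(0,z)$, its length is $2\sqrt{\pi|mz|}$.
\end{proof}

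For a constant $A\in\Hom(\fv,\fz)$ put $g_A=(0,A)$. On $G$ this left-invariant structure is the image of $g_0$ under the automorphism $\Phi_A(w,z)=(w,z+Aw)$. This automorphism preserves every conjugacy class of $G$, so $\ell_{g_A}=\ell_0$. These are the {\it Gordon--Wilson deformations} of $g_0$.

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $M=\Gamma\backslash G$ be a compact nil-manifold of Heisenberg type. There exist $s\in\N$ and $\e_0>0$ with the following property. If $\|g\|_s\le\e_0$ and $\ell_g=\ell_0$, then $\Psi^*g=g_A$ for some $A\in\Hom(\fv,\fz)$ and some smooth diffeomorphism $\Psi$ isotopic to the identity. If $k=1$, one can take $A=0$.
\end{theorem}

\begin{remark}
For $k\ge2$ the parameter $A$ is necessary. Isometries of Carnot groups are affine \cite{LO}, and an affine map commuting with $\Gamma$ is a right translation. So $g_A$ and $g_{A'}$ are isometric by a map homotopic to the identity only if $A-A'=[w,\cdot]$ for some $w$. This leaves $2n(k-1)$ parameters.
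\end{remark}

\begin{definition}
A structure $g$ is {\it $(\e,\delta)$-isospectral} if $|\ell_g(\gamma)-\ell_0(\gamma)|\le\e^2$ whenever $\ell_0(\gamma)\le\e^{-\delta}$.
\end{definition}

\begin{theorem}\label{th:stab}
For the same $M$ and every $\delta>0$ there exist $s$ and $\e_0$ with the following property. If $\|g\|_s\le\e_0$ and $g$ is $(\e,\delta)$-isospectral for some $\e\in(0,\e_0]$, then $\|\Psi^*g-g_A\|_1\le\e$ for some $A$ and some diffeomorphism $\Psi$ isotopic to the identity.
\end{theorem}

Call $\Gamma$ {\it rational} if all vectors of $\Gamma_\fv$ and $\Gamma_\fz$ have rational squared lengths. The lattice studied in \cite{GS} is rational.

\begin{theorem}\label{th:unmarked}
If $\Gamma$ is rational, Theorem \ref{th:main} remains true when the hypothesis $\ell_g=\ell_0$ is replaced by the following one: every closed geodesic of $g$ has the length of some closed geodesic of $g_0$.
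\end{theorem}

The three theorems are proved in Sec.~\ref{sec:proof}.

\begin{remark}\label{rem:unif}
The map $\Phi_A$ identifies $(\Phi_A^{-1}\Gamma\backslash G,g_0)$ with $(M,g_A)$, and the lattice $\Phi_A^{-1}\Gamma$ has the same $\Gamma_\fv$ and $\Gamma_\fz$. Our estimates involve only these two lattices and the Sobolev and elliptic inequalities on $M$. Hence they hold uniformly with any $g_A$, $|A|\le1$, in the role of $g_0$, and with $g-g_A$ as the perturbation.
\end{remark}

\section{Geodesics-lines and the mean value of the metric}\label{sec:lines}

Put $r=2n+k+2$. In this section and the next one, $g=(f,a)$ satisfies $\|g\|_r\le\e$ with $\e$ small. We begin with a quantitative analogue, for long rational lines, of the density of irrational lines proved in \cite{GS}. The proof uses van der Corput's averaging.

\begin{lemma}\label{lem:equi}
Let $w\in\Gamma_\fv$, $T=|w|\ge K\ge1$ and $h=w/T$. Suppose that $\ip{\kappa}{w}\ne0$ for all $\kappa\in\Gamma_\fv^*$ with $0<|\kappa|\le K$. Then for all $q\in M$ and $\varphi\in C^r(M)$
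$$\Big|\frac1T\int_0^T\varphi\big(q(th,0)\big)\,dt-\bar\varphi\Big|\le CK^{-c}\|\varphi\|_r .$$
\end{lemma}
\begin{proof}
For a function on the torus $\fv/\Gamma_\fv$ only the frequencies $|\kappa|>K$ contribute, so the error is at most $CK^{-1}\|\varphi\|_{2n+1}$.

Let $\varphi$ have central character $\mu\ne0$. Put $S=K^{1/(2n+2)}$ and $\psi=S^{-1}\int_0^S\rho(th,0)\varphi\,dt$. The averages of $\varphi$ and $\psi$ over the segment differ by at most $2ST^{-1}\|\varphi\|_0$. The function $|\psi|^2$ descends to the torus. Its $C^{2n+1}$ norm is at most $CS^{2n+1}\|\varphi\|_{2n+1}^2$, and its mean is at most $CS^{-1}\|\varphi\|_2^2$ by \eqref{decay}. By the first case and the Cauchy--Schwarz inequality, the average of $\varphi$ has modulus at most $CS^{-1/2}\|\varphi\|_{2n+1}$.

In general we sum over the central components $\varphi_\mu$, using $\|\varphi_\mu\|_{2n+1}\le C|\mu|^{-k-1}\|\varphi\|_r$.
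\end{proof}

\begin{lemma}\label{lem:lines}
Let $\gamma=(w,z)\in\Gamma$, $T=|w|>0$, $h=w/T$, and $m(q)=T^{-1}\int_0^Tf_{q(th,0)}(h)\,dt$. Then
$$\min m-CT^2\e^{3/2}\le \ell_g(\gamma)^2/T^2-1\le\max m+CT\e^2 .$$
\end{lemma}
\begin{proof}
For $\xi\in\fz$ take the $g$-horizontal curve in $G$ that starts at $q=(-J_\xi w/T^2,0)$ and has velocity $h$ in $\fv$. By \eqref{Htype}, it reaches $\gamma q$ at time $T$ exactly when $\xi=z-\int_0^Ta(h)\,dt$. The right side is a bounded continuous function of $\xi$, so Brouwer's theorem gives a solution. The curve stays within $CT\e$ of the line $q(th,0)$. This proves the upper bound, and also $\ell_g(\gamma)\le(1+C\e)T$.

Parametrize a minimizer by $[0,T]$ with constant speed, and let $b(t)$ be its velocity in $\fv$. Since $\int b\,dt=Th$, we have
$$0\le\int_0^T|b-h|^2dt=\int_0^T|b|^2dt-T\le CT\e .$$
Hence the minimizer stays within $CT^2\e^{1/2}$ of the line $q(th,0)$ issuing from its initial point $q$. Therefore
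$$\ell_g(\gamma)^2/T=\int_0^T\big(|b|^2+f(b)\big)dt\ge T+Tm(q)-CT^3\e^{3/2}.\qedhere$$
\end{proof}

\begin{proposition}\label{prop:mean}
For every $\delta>0$ there is $\eta_0\in(0,\frac12)$ such that $|\bar f|\le\e^{1+\eta_0}$ whenever $g$ is $(\e,\delta)$-isospectral and $\e$ is small enough in terms of $\delta$.
\end{proposition}
\begin{proof}
Fix finitely many unit vectors $b_j$ whose values determine a quadratic form. Lemma \ref{lem:equi} excludes at most $CK^{2n}$ hyperplanes. They cannot cover a lattice cube having more points on an edge than there are hyperplanes. So there is a permitted $w_j\in\Gamma_\fv$ within $CK^{2n}$ of $K^{2n+1}b_j$. For large $K$ the directions $h_j=w_j/|w_j|$ are close to $b_j$, and the two lemmas give
$$|\bar f|\le C\max_j|\bar f(h_j)|\le C\big(K^{-c}\e+K^C\e^{3/2}\big),$$
provided that $|w_j|\le\e^{-\delta}$. Take for $K$ a small positive power of $1/\e$.
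\end{proof}

\section{Geodesics-spirals and the first variation of length}\label{sec:spirals}

For $z\in\Gamma_\fz\setminus\{0\}$ and a unit vector $h$ define, in the notation \eqref{spiral}, the function
\begin{equation}\label{I}
I_{z,h}g\,(q)=\int_{-\pi R}^{\pi R}\Big(f_{qc(t)}(h(t))-\frac2R\ip{\zeta}{a_{qc(t)}(h(t))}\Big)dt,\qquad q\in M.
\end{equation}
The integrand has period $2\pi R$.

\begin{lemma}\label{lem:spirals}
For all $q$ and $h$,
$$2\pi R-CR\e\le\ell_g(0,z)\le2\pi R+\tfrac12I_{z,h}g\,(q)+CR^C\e^2 .$$
\end{lemma}
\begin{proof}
For $z'$ near $z$ take the circle in $\fv$ given by \eqref{spiral} for $(z',h)$, and the $g$-horizontal curve from $q$ with the same velocity in $\fv$. After one turn it reaches $q(0,z'+\int a)$, where $a$ is integrated along the curve. The continuous map $z'\mapsto z-\int a$ sends a ball $|z'-z|\le CR\e$ into itself. A fixed point gives a closed curve in the class $(0,z)$, of length
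$$2\sqrt{\pi|z'|}+\frac12\int f+O(R\e^2)=2\pi R-\frac1R\int\ip{\zeta}{a}+\frac12\int f+O(R\e^2).$$
When both are parametrized by the angle, this curve and $qc$ are $CR^C\e$-close together with their velocities. This proves the upper bound.

The same curve shows that $\ell_g(0,z)\le CR$. So the projection of a minimizer to $\fv$ has area vector $z+O(R\e)$, and \eqref{isop} gives the lower bound.
\end{proof}

\begin{corollary}\label{cor:small}
Under the hypotheses of Proposition \ref{prop:mean}, we have $\|I_{z,h}g\|\le CR^C\e^{1+\eta_0/2}$ whenever $2\pi R\le\e^{-\delta}$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:spirals} gives $I_{z,h}g\ge-CR^C\e^2$ on $M$. Since $\int h(t)\,dt=0$, the mean of $I_{z,h}g$ is $\int\bar f(h(t))\,dt=O(R\e^{1+\eta_0})$. So its $L^1$ norm is at most $CR^C\e^{1+\eta_0}$, while its sup norm is at most $CR\e$.
\end{proof}

\section{Inversion of the integral transform over spirals}\label{sec:xray}

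Let $Y=X_v+Z_u$, where $v:M\to\fv$ and $u:M\to\fz$. From $[Y,X_h]=-X_{X_hv}+Z_{[v,h]-X_hu}$ we find that the Lie derivative of $g_0$ along $Y$ is the pair
\begin{equation}\label{D}
\cD Y=\big(2\ip{X_hv}{h},\ [v,h]-X_hu\big).
\end{equation}
For this pair the integrand in \eqref{I} is the derivative of $2\ip{v}{h(t)}+\frac2R\ip{\zeta}{u}$ along the spiral. Hence $I_{z,h}\cD Y=0$. We prove a quantitative converse.

\begin{theorem}\label{th:linear}
Let $\La,N\ge2$. Let a pair $g=(f,a)$ have coefficients in $E_\La$, mean zero, and $\|g\|\le1$. Suppose that $\|I_{z,h}g\|\le N^{-5}$ for all unit $h$ and all $z\in\Gamma_\fz\setminus\{0\}$ with $R\le N^{11}$. Then there is a field $Y$ with coefficients in $E_{C\La}$ such that
$$\|Y\|\le C\La^C,\qquad\|g-\cD Y\|\le C\La^CN^{-1}.$$
\end{theorem}

Write $O^*(t)$ for a quantity of norm at most $C\La^Ct$. We may assume that $N$ exceeds any fixed expression $C\La^C$, since otherwise $Y=0$ works. The operators $I_{z,h}$ and $\cD$ respect the blocks, and only $O^*(1)$ blocks meet $E_\La$. So it suffices to treat one nontrivial block $\cH$, with complex coefficients, and then to sum and take the real part.

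Call a vector of $\cH$ {\it admissible} if it lies in $E_{C\La}$ and is $O^*(1)$. A polynomial is admissible if its coefficients are.

\subsection{Characters, and all blocks for $n\ge2$}

In this subsection either $\cH$ is spanned by a character with $\kappa\ne0$, or $\mu\ne0$ and $n\ge2$. For a polynomial $P:\fv\to\cH$ put
$$S_{z,h}P=\int_{-\pi R}^{\pi R}\rho(c(t))P(h(t))\,dt .$$
Thus $I_{z,h}g=S_{z,h}(f-\frac2R\ip{\zeta}{a})$. Fix a basis $z_1,\dots,z_k$ of $\Gamma_\fz$.

\begin{lemma}\label{lem:div}
Let $P$ and $P'$ be admissible homogeneous polynomials of degrees $j\in\{1,2\}$ and $1$. Fix $z_i$ and $R_0\ge N$. Suppose that $\|S_{z,h}(P+P'/R)\|\le\beta$ for all unit $h$ and all $z\in\N z_i$ with $R_0\le R\le2R_0$. Then there is an admissible homogeneous polynomial $U$ of degree $j-1$ such that
$$P(h)=X_hU(h)+O^*(\tau)\quad\text{for }|h|=1,\qquad\text{where }\tau=\beta+R_0^{-1/2}.$$
\end{lemma}

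\begin{proof}[Proof of Theorem \ref{th:linear} for these blocks, modulo Lemma \ref{lem:div}]
Apply the lemma to $P=f$ with $R_0=N^{10}$. It gives an admissible $v$ with $f(h)=2\ip{X_hv}{h}+O^*(N^{-5})$. Subtracting $\cD X_v$ does not change $I_{z,h}g$, so we may assume that $f=O^*(N^{-5})$ and that $a$ is admissible. For $N^2\le R\le2N^2$ we then have
$$S_{z,h}\ip{\zeta}{a}=\tfrac R2\big(S_{z,h}f-I_{z,h}g\big)=O^*(N^{-1}).$$
Apply the lemma to each $P=\ip{z_i}{a}$, with $P'=0$ and $R_0=N^2$. It gives an admissible $u$ with $a(h)=-X_hu+O^*(N^{-1})$. By \eqref{D}, this is the required approximation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:div} for a character]
Here $X_h=2\pi i\ip{\kappa}{h}$, so it is enough to show that $P$ is $O^*(\tau)$ on $\kappa^\perp$. Take a unit $h\perp\kappa$ with $\ip{\kappa}{J_\zeta h}\ge|\kappa|/2$, and put $x=2\pi R\ip{\kappa}{J_\zeta h}$. In terms of the Bessel functions $\mathsf J_0,\mathsf J_1$, formula \eqref{spiral} gives
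$$\frac{e^{-ix}}{2\pi R}S_{z,h}P=
\begin{cases}-i\,\mathsf J_1(x)P(h),&j=1,\\
\mathsf J_0(x)P(h)+x^{-1}\mathsf J_1(x)\big(P(J_\zeta h)-P(h)\big),&j=2.\end{cases}$$
Recall that $\mathsf J_m(x)=\sqrt{2/(\pi x)}\,\big(\cos(x-\frac{m\pi}2-\frac\pi4)+O(x^{-1})\big)$. The available values of $x$ run through a long interval with steps $O(\La/R_0)$. So we can choose $R$ with $|\mathsf J_{2-j}(x)|\ge cx^{-1/2}$, and this gives $P(h)=O^*(\beta+R_0^{-1})$. Such vectors $h$ fill a cap of fixed size in the unit sphere of $\kappa^\perp$. Since $\deg P\le2$, the bound extends to the whole of that sphere.
\end{proof}

For $\mu\ne0$ we restrict to planes on which the fields $X_h$ commute. Similar restrictions are used for other X-ray transforms in \cite{EG,PS}.

\begin{proof}[Proof of Lemma \ref{lem:div} for $\mu\ne0$, $n\ge2$]
We may assume $\tau\le1$.

1) {\it From spirals to lines.} Pair $S_{z,h}P$ with a unit vector $\psi\in\cH\cap E_{C\La}$. For $|t|\le\pi R$ the $\fv$-component of $c(t)$ has length at least $2|t|/\pi$. By \eqref{decay} with $m=5$, the range $|t|>R^{1/8}$ contributes $O^*(R^{-1/2})$, and the same holds for the line $(th,0)$. For $|t|\le R^{1/8}$, the element $(th,0)^{-1}c(t)$ is within $CR^{-5/8}$ of the identity and $|h(t)-h|\le R^{-7/8}$. So the integrals over the spiral and over the line differ by $O^*(R^{-1/2})$. The term $P'/R$ contributes $O^*(R^{-1})$, again by \eqref{decay}. Thus
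\begin{equation}\label{line}
\int_\R\ip{\rho(th,0)P(h)}{\psi}\,dt=O^*(\tau).
\end{equation}

2) {\it Division in one direction.} Use the model \eqref{schr} with $e_1=h$. The left side of \eqref{line} equals $2\pi/\lambda$ times the inner product of the restrictions of $P(h)$ and $\psi$ to $\{x_1=0\}$. Put $D(h)=e^{-x_1^2/2}\,P(h)|_{x_1=0}$. This function lies in $E_{C\La}$, and taking $\psi$ proportional to it gives $D(h)=O^*(\tau)$. The polynomial factor of $P(h)-D(h)$ is divisible by $x_1$. Therefore
\begin{equation}\label{division}
P(h)=X_hU(h)+D(h),
\end{equation}
where $U(h)$ is admissible by \eqref{uncert}. Do this for one unit vector on each line of $\fv$, and extend $U$ and $D$ by homogeneity of degrees $j-1$ and $j$. It remains to replace $U$ by a polynomial.

3) {\it Isotropic planes.} Let orthonormal vectors $e_1,e_2$ span a plane $\Pi$ with $\omega|_\Pi=0$, and use the corresponding model \eqref{schr}. Consider the function
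$$W(x)=P(-x_2e_1+x_1e_2)(x).$$
For a unit $h\in\Pi$, formula \eqref{division} gives $|W|=(x_1^2+x_2^2)^{j/2}|D(h)|$ on the hyperplane $\ip{h}{x}=0$. Multiplication by a coordinate and restriction to a hyperplane have norm $O^*(1)$ on $E_{C\La}$. Integration in polar coordinates in $(x_1,x_2)$ thus gives $W=O^*(\tau)$.

For $h,h'\in\Pi$ put $L=\ip{h}{x}$ and $L'=\ip{h'}{x}$. The function $P(L'h-Lh')(x)$ equals $\pm\det(h,h')^jW(x)$. By \eqref{division}, it also equals, up to $O^*(\tau)$,
\begin{align*}
&i\lambda LL'\big(U(h)-U(h')\big)&&\text{if }j=1,\\
&i\lambda LL'(L+L')\big(U(h)+U(h')-U(h+h')\big)&&\text{if }j=2.
\end{align*}
We remove the linear factors by \eqref{uncert}. Write $\approx$ for equality up to $O^*(\tau)$. If $\omega(h,h')=0$ and all arguments of $U$ have length between $1$ and $2$, we get
\begin{equation}\label{add}
U(h)\approx U(h')\quad(j=1),\qquad U(h+h')\approx U(h)+U(h')\quad(j=2).
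\end{equation}

4) {\it Arbitrary directions.} Since $n\ge2$, any two unit vectors are $\omega$-orthogonal to a third one. For $j=1$ this shows that $U$ is approximately constant, as required.

Let $j=2$. Take $h=e_i$, $h'=Je_i$, $b=Je_m$, $b'=e_m$ with $m\ne i$. Then $\omega(h\pm b,h'\pm b')=0$, and $h,h'$ are $\omega$-orthogonal to $b,b'$. Expanding $U(h+h'\pm(b+b'))$ in two ways by \eqref{add} gives
$$U(h+h')\pm U(b+b')\approx U(h)+U(h')\pm\big(U(b)+U(b')\big).$$
Adding the two relations, we get $U(h+h')\approx U(h)+U(h')$. So this holds for any two distinct vectors of the basis $e_i,Je_i$. Let $U_0$ be the linear map equal to $U$ on this basis. The quadratic form $P(h)-X_hU_0(h)$ is $O^*(\tau)$ at the basis vectors and their pairwise sums, hence at all unit vectors.
\end{proof}

\subsection{The 3D Heisenberg group}\label{sub:3D}

It remains to treat $n=1$, $\mu\ne0$. There are no isotropic planes, and we compute the transform exactly.

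\begin{proof}[Proof of Theorem \ref{th:linear} for these blocks]
1) {\it Normal form.} Take $\zeta=\mu/|\mu|$ and identify $(\fv,J_\zeta)$ with $(\C,i)$. Encode $g$ by the polynomial $F(h)=f(h)-2\ip{\zeta}{a(h)}$. By \eqref{D}, the pair $\cD Y$ is encoded by $2\mathcal X(\ip{v}{h}+\ip{\zeta}{u})$. Here $\mathcal X=X_h+\partial_\theta$, and $\partial_\theta$ generates the rotations $h\mapsto e^{i\theta}h$.

Use the Fock model of $\cH$ \cite{Fo}. It has the orthonormal basis $y^l/\sqrt{l!}$, and $X_h=p\,\partial_y-\bar py$, where $p=\sqrt{\pi|\mu|}\,h$ and $\bar p$ is its complex conjugate. Then $F$ is a combination of monomials $p^j\bar p^{j'}y^l$ with $1\le j+j'\le2$. Give such a monomial the weight $\nu=l+j-j'$, so that $-2\le\nu\le C\La^2$. We have
\begin{align*}
\mathcal X(y^\nu)&=\nu py^{\nu-1}-\bar py^{\nu+1},&&\nu\ge0,\\
\mathcal X(py^{\nu-1})&=(\nu-1)p^2y^{\nu-2}-|p|^2y^\nu+ipy^{\nu-1},&&\nu\ge1,\\
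\mathcal X(\bar py^{\nu+1})&=(\nu+1)|p|^2y^\nu-\bar p^2y^{\nu+2}-i\bar py^{\nu+1},&&\nu\ge-1.
\end{align*}
Subtracting $\cD Y$ with an admissible $Y$, we can therefore bring the part of weight $\nu$ to the form
\begin{equation}\label{normal}
F_\nu=\frac{b_\nu|p|^2y^\nu+b'_\nu\,\bar py^{\nu+1}}{\sqrt{\nu!}}\quad(\nu\ge0),\qquad F_\nu=b_\nu\bar p^{\,-\nu}\quad(\nu=-1,-2).
\end{equation}
Here $b'_0=b'_1=0$, and all coefficients are $O^*(1)$. We must show that they are $O^*(N^{-1})$.

2) {\it The transform.} Let $z$ be a positive multiple of $\zeta$ in $\Gamma_\fz$. From now on $p$ corresponds to the vector $Rh$, so $x:=|p|^2=\ip{\mu}{z}$ is an integer. Up to a constant left factor, $c(R\theta)$ equals $(-ie^{i\theta}Rh,\frac12R^2\theta\zeta)$. The latter element acts by
$$\varphi(y)\mapsto e^{ix\theta-x/2}\exp(-ie^{-i\theta}\bar py)\,\varphi(y-ie^{i\theta}p).$$
Apply it to $F(Re^{i\theta}h)$ and average over $\theta$. The result $\mathcal IF$ has norm $\frac R{2\pi}\|I_{z,h}g\|$. For $j\ge0$ and $l=\nu+j$, expansion in powers of $e^{i\theta}$ gives
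$$\mathcal I(\bar p^{\,j}y^l)=i^j(x+\nu)!\sum_{m=0}^l\binom lm\frac{(-x)^m}{(x-j+m)!}\;\Theta_\nu=i^j\,l!\,L_l^{(x-j)}(x)\,\Theta_\nu ,$$
where $L_l^{(\alpha)}$ are the Laguerre polynomials and
$$\Theta_\nu=\frac{e^{-x/2}(-i\bar p)^xy^{x+\nu}}{(x+\nu)!}.$$
The case $j=0$ is the formula of \cite{F2}. The vectors $\Theta_\nu$ are orthogonal. By Stirling's formula, $\|\Theta_\nu\|\ge cx^{-\nu/2-1/4}$ for $x\ge(\nu+4)^2$.

Put $Q_l(x)=l!\,L_l^{(x)}(x)$ and $r_\nu=Q_{\nu+1}/Q_\nu-\nu-1$. The identity $L_{\nu+1}^{(x-1)}=L_{\nu+1}^{(x)}-L_\nu^{(x)}$ yields
\begin{equation}\label{IF}
\mathcal IF_\nu=\big(b_\nu x+ib'_\nu r_\nu(x)\big)\frac{Q_\nu(x)}{\sqrt{\nu!}}\,\Theta_\nu,\qquad\nu\ge0.
\end{equation}

3) {\it Uniform bounds.} The generating function of the Laguerre polynomials gives
$$\sum_{l\ge0}Q_l(x)\frac{t^l}{l!}=\frac1{1-t}\exp\Big(-\frac{xt^2}2\sum_{m\ge0}\frac{2(m+1)}{m+2}t^m\Big).$$
The coefficients of the inner series lie between $1$ and $m+1$. With $d=\lfloor l/2\rfloor$ we get
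$$\frac{Q_l(x)}{l!}=\sum_{j=0}^dc_{lj}\frac{(-x/2)^j}{j!},\qquad1\le c_{lj}\le\binom l{2j}.$$
For complex $|x|\ge C(l+1)^4$, the lower terms add up to at most half of the leading term in modulus. Since $\sqrt{l!}\ge2^dd!/\sqrt{l+1}$, it follows that
\begin{equation}\label{lower}
|Q_\nu(x)|\,\|\Theta_\nu\|/\sqrt{\nu!}\ge c(\nu+1)^{-1/2}x^{-3/4}\qquad\text{for }x\ge C\La^8.
\end{equation}
It also follows that $r_\nu$ is holomorphic and $O^*(|x|)$ for $|x|\ge C\La^8$. By Cauchy's estimates,
\begin{equation}\label{rnu}
r_\nu(x)=-\alpha_\nu x+\beta_\nu+O^*(x^{-1}),\qquad\alpha_\nu,\beta_\nu=O^*(1).
\end{equation}

4) {\it We claim that $\beta_\nu\ge1$ for $\nu\ge2$.} The three-term recurrence reads $Q_{\nu+1}=(2\nu+1)Q_\nu-\nu(\nu+x)Q_{\nu-1}$. Hence
$$r_1=-x,\qquad r_\nu=\nu-\frac{\nu(\nu+x)}{\nu+r_{\nu-1}}.$$
Suppose that $r_{\nu-1}=-\alpha x+\beta+O(x^{-1})$ with $\alpha>0$ and $\beta\ge0$. Then
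$$r_\nu=\nu+\frac\nu\alpha+\frac\nu\alpha\Big(\nu+\frac{\nu+\beta}\alpha\Big)\frac1x+O(x^{-2}).$$
Suppose instead that $\nu\ge3$ and $r_{\nu-1}=\beta+\beta'/x+O(x^{-2})$ with $\beta\ge2$ and $\beta'>0$. Then
$$r_\nu=-\frac{\nu x}{\nu+\beta}+\frac{\nu\beta}{\nu+\beta}+\frac{\nu\beta'}{(\nu+\beta)^2}+O(x^{-1}),$$
and the constant term exceeds $1$. Starting from $r_1$, the two cases alternate. This proves the claim.

5) {\it End of the proof.} The available values of $x$ are the positive multiples of an integer not exceeding $C\La$. Choose one, $x_0$, in $[N,2N]$. At $x=x_0$ and $x=2x_0$ we have $R\le C\sqrt N$, so $\|\mathcal IF_\nu\|\le N^{-4}$. For $\nu<0$ this bounds $b_\nu$ at once. For $\nu\ge0$, formulas \eqref{IF}--\eqref{rnu} give
$$(b_\nu-i\alpha_\nu b'_\nu)\,x+i\beta_\nu b'_\nu=O^*(N^{-1})$$
at both points. Eliminating the first term gives $\beta_\nu b'_\nu=O^*(N^{-1})$. By the claim and the equalities $b'_0=b'_1=0$, we get $b'_\nu=O^*(N^{-1})$. Then $b_\nu=O^*(N^{-1})$ as well. Theorem \ref{th:linear} is proved.
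\end{proof}

\section{Iteration. Proofs of the main results}\label{sec:proof}

Theorem \ref{th:linear} loses derivatives. We compensate for this by a rapidly convergent iteration in the manner of Moser \cite{Mo}.

\begin{proposition}\label{prop:step}
For every $\delta>0$ there exist $\eta,\sigma,\e_0>0$ and $s\ge r$, with $\sigma s\ge3$, that have the following property. Let $\e\le\e_0$, $|A|\le1$, and let $g$ be an $(\e,\delta)$-isospectral structure with
\begin{equation}\label{ind}
\|g-g_A\|_r\le\e,\qquad\|g-g_A\|_s\le\e^{3-\sigma s}.
\end{equation}
Then there are a smooth field $Y$ with $\|Y\|_2\le\e^{1/2}$ and an $A'$ with $|A'-A|\le C\e$ such that \eqref{ind} holds for $(\psi^*g,A',\e^{1+\eta})$ in place of $(g,A,\e)$. Here $\psi$ is the time-one flow of $-Y$.
\end{proposition}
\begin{proof}
By Remark \ref{rem:unif} we may take $A=0$. Put $N=\e^{-3\eta}$ and $\La=\e^{-\sigma}$. We choose $\eta$, $\sigma$, $s$, $\e_0$ in this order.

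Choose $\eta<\eta_0/2$ so small that, for small $\e$, we have $2\pi N^{11}\le\e^{-\delta}$ and the bound of Corollary \ref{cor:small} is at most $\e N^{-6}$ for $R\le N^{11}$. Choose $\sigma$ so small that each of the finitely many factors $C\La^C$ below is at most $\e^{-\eta}$ for small $\e$. These factors do not depend on $s$. Finally, take $s\ge\max\{6/(\sigma\eta),\,r+1+\dim M\}$.

Write $g=\bar g+g'+g''$, where $g'$ is the projection of $g-\bar g$ to $E_\La$. Sobolev's inequality and \eqref{ind} give
$$\|g''\|_{r+1}\le C_s\La^{C-s}\|g\|_s\le\e^2,\qquad\|g\|_{r+1}\le C\La^C\e\le\e^{1-\eta}.$$
The function $I_{z,h}\bar g$ is the mean of $I_{z,h}g$. Hence $\|I_{z,h}g'\|\le\e N^{-5}$ for $R\le N^{11}$. Apply Theorem \ref{th:linear} to $g'/(C\e)$ and rescale. We get a field $Y$ with coefficients in $E_{C\La}$ and
$$\|Y\|_{r+2}\le\e^{1-\eta},\qquad\|Y\|_{s+1}\le C_s\La^s\e^{1-\eta},\qquad\|g'-\cD Y\|_r\le\e^{1+2\eta}.$$

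Taylor's formula along the flow gives
$$\|\psi^*g-g+\cD Y\|_r\le C\|Y\|_{r+2}\big(\|Y\|_{r+2}+\|g\|_{r+1}\big)\le C\e^{2-2\eta}.$$
Put $A'=\bar a$. Using Proposition \ref{prop:mean} and $\eta<\frac14$, we obtain
$$\|\psi^*g-g_{A'}\|_r\le C\big(\e^{1+\eta_0}+\e^{1+2\eta}+\e^{2-2\eta}\big)\le\e^{1+\eta}.$$
The standard tame estimates for products, compositions and flows \cite{Ha} give
$$\|\psi^*g-g_{A'}\|_s\le C_s\big(1+\|g\|_s+\|Y\|_{s+1}\big)\le\La^s .$$
Since $\sigma s\eta\ge6$, we have $\La^s\le(\e^{1+\eta})^{3-\sigma s}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:stab}]
If $\|g\|_s\le\e_0$, then \eqref{ind} holds for $(g,0,\e_0)$. Put $\e_{j+1}=\e_j^{1+\eta}$. Diffeomorphisms isotopic to the identity preserve $\ell_g$. So we can apply Proposition \ref{prop:step} repeatedly, as long as $g$ is $(\e_j,\delta)$-isospectral. We obtain $\Psi_j=\psi_0\circ\dots\circ\psi_{j-1}$ and $A_j$ with
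$$\|\Psi_j^*g-g_{A_j}\|_r\le\e_j .$$
For small $\e_0$ the sum $\sum\e_j^{1/2}$ is small, and in particular $|A_j|\le1$.

In Theorem \ref{th:stab} the process continues while $\e_j\ge\e$. The first index with $\e_j<\e$ gives the result.

In Theorem \ref{th:main} take $\delta=1$. The process never stops. The $A_j$ converge to some $A$, and the $\Psi_j$ converge in $C^1$ to a diffeomorphism $\Psi$ close to the identity, with $\Psi^*g=g_A$. Both structures have constant rank and step two, so they are equiregular. Isometries between equiregular sub-Riemannian manifolds are smooth \cite{CL}, hence so is $\Psi$. If $k=1$, then $A=[w,\cdot]$ for some $w$, and a right translation takes $g_A$ to $g_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unmarked}]
By Proposition \ref{prop:flat}, the fourth powers of the lengths of closed geodesics of $g_0$ lie in $m^{-1}(\N\cup\pi^2\N)$ for some $m\in\N$. By \cite{RV}, we have $|\pi^2-m_1/m_2|\ge cm_2^{-6}$ for all $m_1,m_2\in\N$. So each such length $L$ is at distance at least $cL^{-C}$ from all the others.

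Suppose that the iteration has reached step $j$. Apply Lemmas \ref{lem:lines} and \ref{lem:spirals} to $\Psi_j^*g$, with $g_{A_j}$ in the role of $g_0$. They give
$$|\ell_g(\gamma)-\ell_0(\gamma)|\le C\e_j\,\ell_0(\gamma)^C .$$
Both numbers on the left are lengths of closed geodesics of $g_0$. Hence they coincide when $\ell_0(\gamma)\le\e_j^{-\delta}$, for a small $\delta$ depending only on $G$ and $\Gamma$. With this $\delta$ the process never stops, and we conclude as above.
\end{proof}

\section{Contact groups not of Heisenberg type}\label{sec:flex}

A contact Carnot group has $\fz=\R$ and, in suitable orthonormal coordinates on $\fv$, the bracket $\sum\lambda_j\,dx_j\wedge dy_j$ with $\lambda_1\ge\dots\ge\lambda_n>0$. It is of Heisenberg type, for some norm on $\fz$, exactly when $\lambda_1=\lambda_n$. The deformations below are sub-Riemannian analogues of the pseudo left-invariant metrics of \cite{Ve}.

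\begin{proposition}\label{prop:flex}
Let $\lambda_1>\lambda_n$. Then there are a lattice $\Gamma$ and a smooth family $g^t$ of contact sub-Riemannian structures on $\Gamma\backslash G$ such that $g^0=g_0$, all $g^t$ have the same marked length spectrum, and $g^t$ is not locally homogeneous for $t\ne0$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be generated by the vectors $\lambda_j^{-1/2}\partial_{x_j}$ and $\lambda_j^{-1/2}\partial_{y_j}$. Put $f=0$ and $a=t\sin(2\pi\sqrt{\lambda_n}\,x_n)\,dy_n$. The central displacement along the lift of a loop in $\fv$ is the flux through this loop of the form
$$\sum_{j<n}\lambda_j\,dx_j\wedge dy_j+B\,dx_n\wedge dy_n,\qquad B=\lambda_n+2\pi t\sqrt{\lambda_n}\cos(2\pi\sqrt{\lambda_n}\,x_n).$$
Take $t$ so small that $0<B<\lambda_1$.

Let the loop have length $L$, and let its projections to the planes $(x_j,y_j)$ have lengths $L_j$. Then $\sum L_j^2\le L^2$. The integral of the modulus of the winding number of the $j$-th projection is at most $L_j^2/(4\pi)$, see \cite{BP}. So the flux has modulus at most $\lambda_1L^2/(4\pi)$, with equality for circles in the first plane. Thus $\ell_{g^t}(0,z)=2\sqrt{\pi|z|/\lambda_1}$.

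For $w\ne0$ the map $[\cdot,w]$ is onto. The fixed point argument of Lemma \ref{lem:lines} therefore gives $\ell_{g^t}(w,z)=|w|$.

Finally, the unordered collection $(\lambda_1,\dots,\lambda_{n-1},B)$, taken up to a common factor, is a pointwise invariant of the structure. It is not constant for $t\ne0$.
\end{proof}

\begin{corollary}
The local rigidity of Theorem \ref{th:main} holds for all compact quotients of a contact Carnot group if and only if the group is of Heisenberg type.
\end{corollary}

\section{Conclusion}

On a nil-manifold of Heisenberg type, the marked length spectrum determines the structure among nearby ones, up to the Gordon--Wilson deformations. The two kinds of geodesics play different parts. Long lines equidistribute and fix the mean value of the metric. Minimizing closed spirals pass through every point in every horizontal direction, and they fix the nonconstant part of both the metric and the distribution. In the examples of Sec.~\ref{sec:flex} the minimizing spirals miss some directions, and rigidity fails.

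Our results are local. We do not know whether a structure far from $g_0$ can have the same marked length spectrum without being isometric to some $g_A$, even in dimension three. We also leave open the case $\lambda_1>\lambda_n$ for lattices such that the directions of the minimizing spirals span a subspace with dense image in the base torus.

\end{document}
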